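# One linear system per subproblem: the eventual cost of a relaxed proximal augmented Lagrangian method under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many linear systems are needed to solve an augmented Lagrangian subproblem. The problem is to minimize $f(x)+h(g(x))$, where $f$ and $g$ have locally Lipschitz second derivatives and $h$ is closed, convex and semialgebraic. This includes nonlinear, second-order cone and semidefinite programs. We use the proximal method of multipliers with prescribed parameters, the usual relative stopping test, and two changes. The update is under-relaxed by a vanishing amount, and it receives a small random perturbation whenever one Newton step was not enough. Suppose the iterates converge to a point where a Lipschitzian error bound holds, and that either this bound measures the distance to a single primal solution, or the problem is convex with analytic or semialgebraic data. We prove that, with probability one, all but finitely many subproblems are then solved by one semismooth Newton step, that is, by one linear system. Convergence is Q-superlinear, and has Q-order two for suitable parameters if the proximal mapping of $h$ is strongly semismooth. No constraint qualification, strict complementarity or nonsingularity of generalized Jacobians is assumed. The result applies locally to nonlinear programs under second-order sufficiency alone, and from any starting point to solvable convex quadratic programs. An example shows that the relaxation cannot be omitted.

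**Keywords** Augmented Lagrangian · Proximal method of multipliers · Semismooth Newton method · Error bound · Degenerate problems · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C22 · 90C53 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives, and let $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, closed, convex and semialgebraic. These assumptions are in force throughout. We study the problem

$$\min\ f(x)+h(g(x)). \tag{1}$$

Nonlinear, second-order cone and semidefinite programs arise when $h$ is the indicator function of the corresponding cone. With $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, the Karush–Kuhn–Tucker (KKT) system of (1) is

$$\frac{\partial L}{\partial x}(x,\mu)=0,\qquad \mu\in\partial h(g(x)). \tag{2}$$

We write $\mathcal M(\bar x)$ for the set of multipliers associated with $\bar x$.

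Let $\pi$ be the proximal mapping of the conjugate function $h^*$. It is nonexpansive and semialgebraic, it is the gradient of a convex function, and $\nu\in\partial h(s)$ holds exactly when $\nu=\pi(\nu+s)$. For a conic program, $\pi$ is the projection onto the polar cone. The solutions of (2) are the zeros of the natural residual

$$r(x,\mu)=\Big\|\Big(\frac{\partial L}{\partial x}(x,\mu),\ \mu-\pi(\mu+g(x))\Big)\Big\|. \tag{3}$$

We call (1) *convex* if $L(\cdot,\mu)$ is convex for every $\mu\in\operatorname{dom}h^*$. At a KKT point $\bar z=(\bar x,\bar\mu)$, we shall assume the error bound

$$\operatorname{dist}(z,S)\le\beta\, r(z)\quad\text{for some }\beta>0\text{ and all }z\text{ near }\bar z \tag{4}$$

in one of two forms:

- **(I)** The bound (4) holds with $S=\{\bar x\}\times\mathcal M(\bar x)$.
- **(II)** The problem is convex, each of $f$ and $g$ is real-analytic or semialgebraic, and (4) holds with $S$ the set of all KKT points.

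In both cases $S$ is the product of a closed convex set in $\mathbb R^n$ and one in $\mathbb R^m$. In case (II), this is because $S$ is the set of saddle points of $L(x,\mu)-h^*(\mu)$.

For nonlinear programs, (I) is equivalent to noncriticality of $\bar\mu$, and it follows from the second-order sufficient condition (SOSC) at $\bar z$ [17, Chapter 1]. For nonlinear semidefinite programs, it follows from SOSC and the strict Robinson constraint qualification [8]. Condition (II) allows nonisolated primal solutions, and it holds at every KKT point of a convex quadratic program [22].

The augmented Lagrangian of (1), with penalty parameter $\sigma>0$, is

$$\begin{aligned}\bar L(x,\mu;\sigma)&=\max_{\nu}\Big\{L(x,\nu)-h^*(\nu)-\frac\sigma2\|\nu-\mu\|^2\Big\}\\&=\min_{\eta}\Big\{f(x)+h(g(x)-\eta)+\langle\mu,\eta\rangle+\frac1{2\sigma}\|\eta\|^2\Big\}.\end{aligned} \tag{5}$$

The maximizer $\nu$ is the classical multiplier update, the minimizer is $\eta=\sigma(\nu-\mu)$, and the gradient of $\bar L$ in $x$ is $\frac{\partial L}{\partial x}(x,\nu)$. At an iterate $z^k=(x^k,\mu^k)$, the proximal method of multipliers [24] approximately solves

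$$\underset{y\in\mathbb R^n}{\text{minimize}}\ \ \bar L(y,\mu^k;\sigma_k)+\frac{\sigma_k}2\|y-x^k\|^2. \tag{6}$$

Fast convergence of the outer iterations says little until the cost of the subproblems is known. For nonlinear programs under SOSC, and without the proximal term, Fernández and Solodov [13] proved that two quadratic programs (QPs) per subproblem suffice locally for superlinear convergence. They named a single Newton step as the ideal, and doubted that it is enough. Moreover, their steps still contain the combinatorial part of the problem, since the QPs have inequality constraints and may be nonconvex. The natural target is therefore one *linear system* per subproblem.

One-step results are known under nondegeneracy assumptions. See [4] for an augmented Lagrangian method, and [27] for the proximal point method on monotone complementarity problems with a strictly complementary limit. For polyhedral constraints, degeneracy can be handled by identifying index sets and passing to a reduced system [5,26], or, in projection problems, by a correction step [7].

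Beyond polyhedral constraints, the semismooth Newton analysis in [16] combines an error bound with strict complementarity or local smoothness. The method of [1] avoids strict complementarity in semidefinite programming by stratification and correction steps, under assumptions that make the KKT point isolated. The rank condition in [6] also implies uniqueness. The methods of [15,18] admit nonunique multipliers or solutions, but keep the nonsmooth term in their subproblems. The method of [2] needs no nonsingularity, but one superlinear improvement may take as many inner steps as there are variables.

We show that the target is reached once the outer update is slightly under-relaxed and, after an unsuccessful Newton step, randomly perturbed. If the iterates converge to a point satisfying (I) or (II), then almost surely all but finitely many subproblems are solved by the first, full semismooth Newton step (Theorem 2). No active set or rank is estimated, and the generalized Jacobians at the limit may all be singular. We know of no earlier result of this kind, even for nonlinear programs under SOSC. Unlike [13], we modify the outer iteration, we require Lipschitz second derivatives, and our conclusion holds only after a finite number of iterations that we do not bound.

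Several ingredients are borrowed. Relaxed proximal steps are studied in [11], and fast steps along a quadratic penalty path in [14]. The regularizing effect of generic perturbations on semialgebraic problems is the subject of [10]. Puiseux expansions are used for central paths in [19]. Viewing an inexact proximal point as an exact one for a shifted center is standard; see [6,24].

Our notation is as follows. We put $N=n+m$, norms are Euclidean, and $\Pi_S$ is the projection onto $S$. Subscripts $a$ and $t$ on a mapping denote partial derivatives. We call $\pi$ *strongly semismooth* if, at every $v$,

$$\pi(v')-\pi(v)-D(v'-v)=O(\|v'-v\|^2)\quad\text{as }v'\to v,\quad D\in\partial\pi(v'),$$

where $\partial\pi$ is Clarke's generalized Jacobian. This holds for polyhedral $h$, and for second-order and semidefinite cones [3,25].

*Definable* means globally subanalytic [9]. Semialgebraic sets and restrictions of analytic functions to compact boxes are definable, and first-order formulas preserve definability. We use analytic cell decomposition, the fact that definable mappings do not raise dimension, and the uniform bound on the number of connected components in a definable family. We also need Puiseux's theorem with parameters, due to Pawłucki [21].

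**Theorem 1** *Let $C\subset\mathbb R^N$ be open, bounded and definable, and let $\Theta:C\times(0,1)\to\mathbb R^p$ be bounded, analytic and definable. Then there are an integer $q\ge1$ and a definable set $E\subset C$ with $\dim E<N$ such that $(a,s)\mapsto\Theta(a,s^q)$ extends analytically to a neighborhood of every point of $(C\setminus E)\times\{0\}$.*

## 2 One Newton step for the proximal subproblem

We write (2) in normal map form [23]. For $u=(y,v)\in\mathbb R^n\times\mathbb R^m$, let

$$\zeta(u)=(y,\pi(v)),\qquad F(u)=\Big(\frac{\partial L}{\partial x}(y,\pi(v)),\ v-\pi(v)-g(y)\Big). \tag{7}$$

If $\zeta(u)=(y,\nu)$ and $F_2$ denotes the second block of $F$, then

$$u=(y,\ \nu+g(y)+F_2(u)),\qquad r(\zeta(u))\le\|F(u)\|, \tag{8}$$

where the inequality uses nonexpansiveness of $\pi$. The optimality system of (6) is

$$\Psi_k(u):=F(u)+\sigma_k(\zeta(u)-z^k)=0. \tag{9}$$

Indeed, take any $y$, let $\nu$ be the maximizer in (5) at $(y,\mu^k;\sigma_k)$, and set $v=\nu+g(y)-\sigma_k(\nu-\mu^k)$. Then $\pi(v)=\nu$, the second block of $\Psi_k(y,v)$ vanishes, and the first is the gradient of the objective in (6).

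We call $u$ *acceptable* at iteration $k$ if

$$\|\Psi_k(u)\|\le\varepsilon_k\sigma_k\|\zeta(u)-z^k\|,\qquad \|\zeta(u)-z^k\|\le\Delta. \tag{10}$$

The first condition is Rockafellar's relative error test [24]. The second excludes distant stationary points of nonconvex subproblems. For convex problems we take $\Delta=+\infty$.

Newton's method for (9) uses the matrices

$$\zeta'(u)=\begin{bmatrix}I&0\\0&D\end{bmatrix},\qquad F'(u)=\begin{bmatrix}\frac{\partial^2L}{\partial x^2}(\zeta(u))&g'(y)^\top D\\-g'(y)&I-D\end{bmatrix},\qquad D\in\partial\pi(v). \tag{11}$$

The parameters are a decreasing sequence $\sigma_k>0$ and tolerances $\varepsilon_k\in(0,1/6]$ such that

$$\frac{\sigma_{k+1}}{\sigma_k}\to0,\qquad\frac{\varepsilon_{k+1}}{\varepsilon_k}\to0,\qquad\frac{\varepsilon_k^2}{\varepsilon_{k+1}}\to0,\qquad\frac{\sigma_k^{1+\gamma}}{\sigma_{k+1}}=O(\varepsilon_k^2). \tag{12}$$

The last condition is required for $\gamma=1$ if $\pi$ is strongly semismooth, and for every $\gamma\in(0,1]$ otherwise. The choice $\varepsilon_k=1/(k+3)!$, $\sigma_k=\sigma_02^{-k^2}$ is always admissible. In the strongly semismooth case, so is

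$$\varepsilon_k=\frac1{(k+3)!},\qquad\sigma_0\in(0,1),\qquad\sigma_{k+1}=\min\{\sigma_k^{3/2},\ \sigma_k^2/\varepsilon_k^2\}. \tag{13}$$

**Algorithm 1** Choose $z^0\in\mathbb R^N$, $\Delta\in(0,+\infty]$ and parameters satisfying (12). Set $k=0$.

1. If $r(z^k)=0$, stop. If $k=0$, go to step 3.
2. Form the matrices (11) at $u^{k-1}$, with any $D$, and consider the linear system
$$\big(F'(u^{k-1})+\sigma_k\zeta'(u^{k-1})\big)d=-\Psi_k(u^{k-1}). \tag{14}$$
If it has a unique solution $d$ and $u^{k-1}+d$ is acceptable, set $u^k=u^{k-1}+d$ and $\xi^k=0$, and go to step 4.
3. Compute an acceptable $u^k$ by any method. Draw $\xi^k$ uniformly from the unit ball of $\mathbb R^N$, independently of the past.
4. Set $\zeta^k=\zeta(u^k)$ and
$$z^{k+1}=\zeta^k+\frac{\sigma_{k+1}}{\sigma_k}\Big(z^k-\zeta^k+\varepsilon_k\|z^k-\zeta^k\|\,\xi^k\Big). \tag{15}$$
Increase $k$ by one and return to step 1.

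An iteration that executes step 3 is called *exceptional*. The choices in steps 2 and 3 are assumed to be measurable functions of the past. If only finitely many iterations are exceptional, the method eventually becomes a deterministic relaxed proximal method of multipliers, with one linear system per iteration and a relaxation factor $1-\sigma_{k+1}/\sigma_k$ tending to one.

To see the purpose of (15), define $w^k=(z^k-\zeta^k)/\sigma_k$. Then (10) and (15) give

$$\|F(u^k)-\sigma_k^2w^k\|\le\varepsilon_k\sigma_k^2\|w^k\|,\qquad z^{k+1}=\zeta^k+\sigma_{k+1}\big(w^k+\varepsilon_k\|w^k\|\xi^k\big). \tag{16}$$

The relaxation will force $w^k$ to converge, so that the residuals $F(u^k)$ approach zero along a ray. The perturbations move this ray into general position, where the solutions of successive subproblems lie on a smooth and almost straight path.

With the classical update $z^{k+1}=\zeta^k$, successive solutions may instead lie on opposite sides of a kink forever. This happens even for a very regular problem.

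**Example 1** Consider

$$\min\ -5x_1^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1=0,\quad x_2-x_1\le0.$$

The KKT point $\bar z=0$ satisfies the linear independence constraint qualification and the strong SOSC. With $v_2^+=\max\{0,v_2\}$, we have $\zeta(u)=(y_1,y_2,v_1,v_2^+)$, and $F(u)=b$ is equivalent to

$$y_1=-b_3,\qquad v_2=b_2+b_3+b_4,\qquad y_2=b_2-v_2^+,\qquad v_1=b_1-10b_3+v_2^+.$$

Let $K(\lambda)=\{b\ne0\mid |b_i|\le\lambda|b_3|,\ i=1,2,4\}$. If $b\in K(1/4)$, then $v_2/b_3\in[1/2,3/2]$, $v_1/b_3\le-33/4$ and $\zeta(u)\in K(7/33)$. Note that $7/33<1/4$.

Replace (15) by $z^{k+1}=\zeta^k$, take $z^0\in K(7/33)$, and let $\sup_k(\sigma_k+\varepsilon_k)$ be small enough. Suppose that $z^k\in K(7/33)$ and $u$ is acceptable. Since $\zeta(u)=O(\|F(u)\|)$, the test (10) gives $\zeta(u)=O(\sigma_k\|z^k\|)$ and

$$F(u)/\sigma_k=z^k+O\big((\sigma_k+\varepsilon_k)\|z^k\|\big)\in K(1/4).$$

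By induction, all $z^k$ lie in $K(7/33)$ and the sign of $z_3^k$ alternates. At every acceptable point, $v_2$ has the sign of $z_3^k$ and $|v_2|\ge\sigma_k\|z^k\|/3$.

An acceptable Newton step would therefore change the sign of $v_2$. The second component of $\Psi_k$ at the new point would then equal the linearization error of $v_2^+$, which is $|v_2|$. This contradicts (10). Hence the Newton step is rejected at *every* iteration.

## 3 Convergence analysis

We first study the outer iterates, regardless of how the subproblems are solved. We then describe the solutions of subproblems with generic centers, and use this description to analyze the Newton step.

In case (I) the data need not be definable, so we introduce a model. Let $\tilde f,\tilde g$ be the second-order Taylor polynomials of $f,g$ at $\bar x$ in case (I), and let $\tilde f=f$, $\tilde g=g$ in case (II). Let $\tilde F$ be the mapping (7) built from $\tilde f,\tilde g$. Its restriction to any ball is definable. The model is used only in the proofs.

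**Proposition 1** *Let (I) or (II) hold at $\bar z$. There are an open ball $\mathcal V$ centered at $\bar z$, on which (4) holds, and $c>0$ with the following property. For $G=F$ and for $G=\tilde F$, all $u$ with $\zeta(u)\in\mathcal V$, and all $p\in S\cap\mathcal V$,*

$$\operatorname{dist}(\zeta(u),S)\le c\|G(u)\|, \tag{17}$$

$$\langle G(u),\zeta(u)-p\rangle\ge-c\|G(u)\|^2, \tag{18}$$

$$\|F(u)-\tilde F(u)\|\le c\|G(u)\|^2,\qquad\|F'(u)-\tilde F'(u)\|\le c\|G(u)\|, \tag{19}$$

*where $F'$ and $\tilde F'$ use the same $D$. For any convex problem, (18) holds with $G=F$ and $c=0$ for all $u$ and all KKT points $p$.*

*Proof* Let $\zeta(u)=(y,\nu)$ and let $p=(\hat x,\hat\mu)$ be a KKT point. Monotonicity of $\partial h$ gives $\langle v-\nu-g(\hat x),\nu-\hat\mu\rangle\ge0$. Therefore

$$\langle F(u),\zeta(u)-p\rangle\ge\Big[L(\hat x,\nu)-L(y,\nu)-\Big\langle\frac{\partial L}{\partial x}(y,\nu),\hat x-y\Big\rangle\Big]+\big[L(y,\hat\mu)-L(\hat x,\hat\mu)\big].$$

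As $\frac{\partial L}{\partial x}(p)=0$, both brackets are first-order Taylor remainders. They are nonnegative for a convex problem, and are $O(\|y-\hat x\|^2)$ on bounded sets in general. Also, (4) and (8) give (17) for $G=F$. This settles case (II) and the last assertion.

In case (I), we have $\hat x=\bar x$ and $\|y-\bar x\|\le\operatorname{dist}(\zeta(u),S)$, so (18) holds for $G=F$. By Taylor's formula,

$$F(u)-\tilde F(u)=O(\|y-\bar x\|^2),\qquad F'(u)-\tilde F'(u)=O(\|y-\bar x\|).$$

The first estimate yields (17) for $\tilde F$ on a smaller ball, and then (19) follows. The points of $S$ are KKT points of the model, so the argument above also gives (18) for $\tilde F$. □

The next result provides situations in which the iterates exist and converge.

**Proposition 2** *In each of the following cases, acceptable points exist at every iteration, and Algorithm 1 either stops or generates a sequence $\{z^k\}$ converging to a KKT point.*

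*(a) The problem is convex and has a KKT point, $\Delta=+\infty$, and $z^0$ is arbitrary.*

*(b) Condition (I) holds at $\bar z$, and either $\bar x$ is a local minimizer of $\bar L(\cdot,\bar\mu;\bar\sigma)$ for some $\bar\sigma>0$, or $h$ is the indicator function of $\{0\}$. The numbers $\Delta$ and $\sigma_0$ are small enough, and $z^0$ is close enough to $\bar z$, depending on $\Delta$ and $\{\varepsilon_k\}$.*

*In case (b), the limit satisfies (I).*

*Proof* Suppose that (18) holds for $G=F$ and some $u,p$, and that $c\sigma\le3/8$. For $b=\zeta(u)+F(u)/\sigma$, expanding the square gives

$$\|b-p\|^2\ge\tfrac14\|b-\zeta(u)\|^2+\|\zeta(u)-p\|^2. \tag{20}$$

Take $u=u^k$ and $\sigma=\sigma_k$, and put $\ell=\|\zeta^k-z^k\|$. By (10), $\|b-z^k\|\le\varepsilon_k\ell$. Hence $(1-\varepsilon_k)\ell\le2(\|z^k-p\|+\varepsilon_k\ell)$, so that $\ell\le4\|z^k-p\|$. Using (20) again, $\|\zeta^k-p\|\le(1+4\varepsilon_k)\|z^k-p\|$. Since $z^{k+1}$ is a convex combination of $\zeta^k$ and $z^k+\varepsilon_k\ell\xi^k$,

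$$\|z^{k+1}-p\|\le(1+4\varepsilon_k)\|z^k-p\|. \tag{21}$$

By (12), the product $\Gamma=\prod_k(1+4\varepsilon_k)$ is finite.

In case (a), the objective of (6) is strongly convex, so (9) is solvable. Inequality (21) holds for all KKT points $p$. Thus $\{z^k\}$ and $\{\zeta^k\}$ are bounded, $F(u^k)\to0$, and $z^{k+1}-\zeta^k\to0$. By (8), every accumulation point of $\{z^k\}$ is a KKT point. Taking it as $p$ in (21) proves convergence.

In case (b), we claim that for all small $\sigma$ and all $z=(x,\mu)$ in a neighborhood of $\bar z$ independent of $\sigma$,

$$F(u)+\sigma(\zeta(u)-z)=0\ \text{ has a solution with }\ \|\zeta(u)-z\|\le5\|z-\bar z\|. \tag{22}$$

First let $\bar x$ minimize $\bar L(\cdot,\bar\mu;\bar\sigma)$ over a closed ball around $\bar x$. The minimal value is $\bar\varphi=f(\bar x)+h(g(\bar x))$. Let $y$ minimize $\bar L(\cdot,\mu;\sigma)+\frac\sigma2\|\cdot-x\|^2$ over the same ball, and let $\nu$ and $\eta=\sigma(\nu-\mu)$ correspond to $y$ in (5). With $\varphi=f(y)+h(g(y)-\eta)$, we have

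$$\varphi+\langle\mu,\eta\rangle+\frac{\|\eta\|^2}{2\sigma}+\frac\sigma2\|y-x\|^2\le\bar\varphi+\frac\sigma2\|\bar x-x\|^2,\qquad\bar\varphi\le\varphi+\langle\bar\mu,\eta\rangle+\frac{\|\eta\|^2}{2\bar\sigma}.$$

Add these inequalities and divide by $\sigma\le\bar\sigma/2$. For $\ell=\|(y,\nu)-z\|$, this gives $\ell^2/4\le\ell\|z-\bar z\|+\|z-\bar z\|^2/2$, and so $\ell\le5\|z-\bar z\|$. For $z$ near $\bar z$, the point $y$ is thus interior to the ball and hence stationary. This proves (22).

Now let $h$ be the indicator of $\{0\}$. Then $\zeta(u)=u$ and $F$ is continuously differentiable. Fix a closed ball $\mathcal B\subset\mathcal V$ centered at $\bar z$, and let $z\in\operatorname{int}\mathcal B$ and $0<c\sigma\le3/8$. By (20), every zero in $\mathcal B$ of $F(u)+\sigma(u-z)$ satisfies $\|u-\bar z\|\le\|z-\bar z\|$. The degree of this mapping on $\mathcal B$ is therefore independent of $(z,\sigma)$. For $z=\bar z$, the only zero is $\bar z$, and it is nondegenerate unless $-\sigma$ is an eigenvalue of $F'(\bar z)$. So the degree is $\pm1$, and (22) follows.

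Finally, let $\Delta$ be at most half the radius of $\mathcal V$. Let $\Gamma\|z^0-\bar z\|$ be at most $\Delta/5$ and small enough for (22). By induction, using (21) and (22), we have $\|z^k-\bar z\|\le\Gamma\|z^0-\bar z\|$, acceptable points exist, and each of them satisfies $\zeta(u)\in\mathcal V$. Convergence to a point of $S\cap\mathcal V$ follows as in (a), using (17). Condition (I) holds at all such points. □

From here until Theorem 2, we fix $\bar z$, $S$, $\tilde F$ and $\mathcal V$ as in Proposition 1. We next show that the relaxation produces a limiting direction.

**Proposition 3** *If Algorithm 1 generates a sequence $z^k\to z^*\in\mathcal V$, then $\zeta^k\to z^*\in S$, and there is $w^*\ne0$ such that*

$$w^k=w^*+O(\varepsilon_k),\qquad z^k=z^*+\sigma_kw^*+O(\varepsilon_k\sigma_k),\qquad\Pi_S(z^*+w^*)=z^*. \tag{23}$$

*Proof* By (15), $\|z^{k+1}-z^k\|\ge(1-2\sigma_{k+1}/\sigma_k)\|\zeta^k-z^k\|$. Hence $\zeta^k\to z^*$, $F(u^k)\to0$, and $z^*\in S$ by (17). Also $w^k\neq0$, since otherwise (10) and (8) would give $r(z^k)=0$.

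Let $0<s\le1/c$, $b=\zeta^k+F(u^k)/s$ and $p=\Pi_S(b)$, and suppose that $\zeta^k,p\in\mathcal V$. By (17), $\operatorname{dist}(\zeta^k,S)\le cs\|b-\zeta^k\|$, and so $\|b-p\|\le2\|b-\zeta^k\|$. Since $b-p$ is normal to $S$ at $p$, (18) yields

$$\begin{aligned}\|\zeta^k-p\|^2&=\langle b-p,\zeta^k-p\rangle-\langle b-\zeta^k,\zeta^k-p\rangle\\&\le\|b-p\|\operatorname{dist}(\zeta^k,S)+cs\|b-\zeta^k\|^2\le3cs\|b-\zeta^k\|^2.\end{aligned}$$

We use this with $s=\sigma_k$ and with $s=\sigma_k^2/\sigma_{k+1}$. Both values are $O(\varepsilon_k^2)$ by (12). By (16), the first choice gives $\|b-z^k\|\le\varepsilon_k\sigma_k\|w^k\|$, and the second gives $\|b-z^{k+1}\|\le2\varepsilon_k\sigma_{k+1}\|w^k\|$. In both cases $b\to z^*$, so $p\in\mathcal V$ for large $k$. As $\Pi_S$ is nonexpansive,

$$\zeta^k-\Pi_S(z^k)=O(\varepsilon_k\sigma_k\|w^k\|),\qquad\zeta^k-\Pi_S(z^{k+1})=O(\varepsilon_k\sigma_{k+1}\|w^k\|).$$

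The first relation at $k+1$ and the second at $k$ imply

$$\zeta^{k+1}-\zeta^k=O\big(\varepsilon_k\sigma_{k+1}(\|w^k\|+\|w^{k+1}\|)\big). \tag{24}$$

By (16),

$$w^{k+1}=w^k+\varepsilon_k\|w^k\|\xi^k+(\zeta^k-\zeta^{k+1})/\sigma_{k+1}.$$

Consequently, $w^{k+1}-w^k=O(\varepsilon_k\|w^k\|)$. Since $\sum_{j\ge k}\varepsilon_j=O(\varepsilon_k)$, the sequence $\{w^k\}$ has a nonzero limit $w^*$, and $w^k-w^*=O(\varepsilon_k)$.

Summing (24) gives $\zeta^k-z^*=O(\varepsilon_k\sigma_{k+1})$, which proves the second relation in (23). Dividing (18) at $u^k$ by $\sigma_k^2$ and passing to the limit, we get $\langle w^*,z^*-p\rangle\ge0$ for $p\in S\cap\mathcal V$. The last relation follows by convexity of $S$. □

Each $u^k$ is, for large $k$, an exact solution of

$$\tilde F(u)+t(\zeta(u)-a)=0,\qquad\zeta(u)\in\mathcal V, \tag{25}$$

with $t=\sigma_k^2$ and $a=\zeta^k+\tilde F(u^k)/\sigma_k^2$. By (16), (19) and (23), these centers converge to $z^*+w^*$. We therefore study (25) for $a$ near a fixed point and $t\to0$.

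**Proposition 4** *For each $R>0$, there is a bounded definable set $\Sigma_R\subset\mathbb R^N$ of dimension less than $N$ with the following property. If $\|a^*\|<R$ and $a^*\notin\Sigma_R$, then there are an open ball $A$ centered at $a^*$, a number $\bar t>0$, an integer $q\ge1$, and finitely many pairs of mappings $(U,Z)$, called branches, such that:*

*(a) $U(a,t)$ and $Z(a,t)$ are given by power series in $(a-a^*,t^{1/q})$ that converge on a neighborhood of $\operatorname{cl}A\times[0,\bar t^{1/q}]$;*

*(b) for $(a,t)\in A\times(0,\bar t)$, the solutions of (25) are precisely the points $U(a,t)$, and $Z(a,t)=\zeta(U(a,t))$;*

*(c) the derivative of each $Z(\cdot,0)$ has constant rank on $A$.*

*Proof* Let $\Lambda$ be the set of $(a,t,u,z)$ such that $\|a\|<R$, $0<t<1$, $z=\zeta(u)$, and (25) holds. It is bounded, by (8) for the model, and it is definable. Its points are determined by $(t,u)$, so $\dim\Lambda\le N+1$.

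Take an analytic cell decomposition compatible with $\Lambda$, $\{\|a\|<R\}$ and $\{0<t<1\}$. Let $C\subset\{\|a\|<R\}$ be an open cell of the induced decomposition of $\mathbb R^N$. Above it lies a cell

$$\{(a,t)\mid a\in C,\ 0<t<\chi(a)\},$$

where $\chi:C\to(0,1]$ is analytic. This cell already has dimension $N+1$. Hence the cells of $\Lambda$ above it are graphs of finitely many bounded analytic definable mappings $(U,Z)$.

Apply Theorem 1 to each mapping $(a,s)\mapsto(U,Z)(a,\chi(a)s)$, with a common $q$. Since $\chi^{-1/q}$ is analytic, (a) and (b) hold near every point of $C$ outside the sets $E$ of that theorem.

Let $\Sigma_R$ consist of these sets $E$, the cells in $\{\|a\|<R\}$ that are not open, and the remaining points at which the rank of the derivative of some $Z(\cdot,0)$ is not locally constant. This is a finite union of definable sets with empty interior. □

Fractional powers of $t$ could make a linear prediction along a branch useless. The error bound and the symmetry of the KKT system rule out the harmful ones.

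**Proposition 5** *Let $(U,Z)$ be a branch with $Z(a^*,0)\in\mathcal V$. Put $P=Z(\cdot,0)$, and shrink $A$ so that $P(A)\subset\mathcal V$. Then, for $(a,t)\in A\times(0,\bar t)$:*

*(a) $U_a(a,t)$ is nonsingular, and $\zeta$ is analytic near $U(a,t)$;*

*(b) $P(a)=\Pi_S(a)$;*

*(c) $Z(a,t)=P(a)+tZ_1(a)+O(t^{1+\gamma})$, where $Z_1$ is analytic, and $\gamma=1$ if $\pi$ is strongly semismooth, $\gamma=1/q$ otherwise.*

*Proof* By (25), the locally Lipschitz mapping $\zeta+\tilde F/t$ is a left inverse of $U(\cdot,t)$. Hence $U_a$ is nonsingular, and locally $\zeta=Z(\cdot,t)\circ U(\cdot,t)^{-1}$. This proves (a). In particular, at $U(a,t)$ the matrices (11) are true derivatives, and $D$ is symmetric because $\pi$ is a gradient.

Insert $\tilde F(U)=t(a-Z)$ into (17) and (18), and let $t\to0$. We obtain $P(a)\in S$ and $\langle a-P(a),P(a)-p\rangle\ge0$ for all $p\in S\cap\mathcal V$, which proves (b). It follows that $P'$ is symmetric and positive semidefinite. Since $S$ is a product, $P'$ commutes with $J=\operatorname{diag}(I_n,-I_m)$.

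Differentiating $\zeta(U)=Z$ and $\tilde F(U)=t(a-Z)$ gives

$$\zeta'U_a=Z_a,\quad\zeta'U_t=Z_t,\quad(\tilde F'+t\zeta')U_a=tI,\quad(\tilde F'+t\zeta')U_t=a-Z. \tag{26}$$

Thus $tU_t=U_a(a-Z)$, and so

$$tZ_t=Z_a(a-Z). \tag{27}$$

By (11), the matrix $(\zeta')^\top J\tilde F'$ is symmetric. Multiplying it by $U_a^\top$ and $U_a$ shows that $Z_a^\top J(I-Z_a)$ is symmetric. Hence $JZ_a$ is symmetric.

Write

$$Z(a,t)=P(a)+\sum_{j\ge1}C_j(a)t^{j/q},\qquad e=e(a)=a-P(a).$$

Then every $JC_j'$ is symmetric, and the constant term in (27) gives $P'e=0$. Suppose that (c) fails. Let $j$ be the smallest index other than $q$ with $C_j\not\equiv0$. Either $j<q$, or $\pi$ is strongly semismooth and $q<j<2q$. We claim that in both cases

$$\langle Je(a),C_j(a)\rangle=0\quad\text{for all }a\in A. \tag{28}$$

Let $j<q$. Split $e=(e_1,e_2)$ and $Z-P=(b_1,b_2)$ into primal and dual blocks. Each $e_i$ is normal to the corresponding factor of $S$, so (17) gives

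$$\langle e_i,b_i\rangle\le\|e\|\operatorname{dist}(Z,S)=O(t),\qquad i=1,2.$$

On the other hand, by (18),

$$\langle e_1,b_1\rangle+\langle e_2,b_2\rangle\ge\langle a-Z,Z-P\rangle\ge-ct\|a-Z\|^2.$$

Both inner products are therefore $O(t)$ in absolute value. So $\langle Je,Z-P\rangle=O(t)$, and (28) follows.

Now let $q<j<2q$. Then $Z=P+O(t)$ and $Z_a=P'+O(t)$. Fix $a$. By (8) for the model, $d=U(a,t)-U(a,0)=O(t)$. Strong semismoothness gives

$$\zeta'd=Z-P+O(t^2),\qquad\tilde F'd=t(a-Z)+O(t^2),$$

with the derivatives taken at $U(a,t)$. By (26), $d=U_a(a-Z+O(t))$. Applying $\zeta'$ and using (27), we obtain

$$\operatorname{dist}\big(Z-P-tZ_t,\ \operatorname{im}P'(a)\big)=O(t^2).$$

Since $Z-P-tZ_t=(1-j/q)C_j(a)t^{j/q}+o(t^{j/q})$, it follows that $C_j(a)\in\operatorname{im}P'(a)$. As $P'Je=JP'e=0$, this proves (28).

Differentiate (28) with respect to $a$. By the symmetry of $JC_j'$ and the properties of $P'$, we get $C_j'e=-(I-P')C_j$. By the minimality of $j$, the coefficients of $t^{j/q}$ in (27) satisfy

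$$\frac jq\,C_j=C_j'e-P'C_j=-C_j.$$

Thus $C_j\equiv0$, a contradiction. □

We can now estimate the Newton step. The accuracy required is $o(\sigma_{k+1}^2)$, which is much smaller than the residual $F(u^k)$, of order $\sigma_k^2$, at the starting point.

**Proposition 6** *In the setting of Proposition 3, suppose that $a^*=z^*+w^*$ satisfies $\|a^*\|<R$ and $a^*\notin\Sigma_R$. Then only finitely many iterations are exceptional.*

*Proof* We examine iteration $k+1$ for large $k$. Abbreviate

$$u=u^k,\quad t=\sigma_k^2,\quad\sigma=\sigma_{k+1},\quad\varepsilon=\varepsilon_k,\quad a=\zeta^k+\tilde F(u)/t.$$

By (16) and (19), $a-\zeta^k=w^k+O(\varepsilon)$, so $a\to a^*$. Hence $u=U(a,t)$ for one of the finitely many branches at $a^*$. It suffices to treat one branch that occurs infinitely often. It satisfies $Z(a^*,0)=z^*$, so Proposition 5 applies. With the exponent $\gamma$ given there, (12) implies

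$$t^{1+\gamma}=O(\varepsilon^4\sigma^2),\qquad t=O(\varepsilon^2\sigma),\qquad\sigma=O(\varepsilon^2),\qquad\sigma^2\le t. \tag{29}$$

Let $W=\tilde F\circ U$, so that $W(a,t)=t(a-Z(a,t))$. By Proposition 5(c) and (8) for the model, each $X\in\{U,Z,W\}$ has the form

$$X(a,t)=X_0(P(a))+tX_1(a)+Q(a,t),\qquad\|Q\|+\|Q_a\|+t\|Q_t\|=O(t^{1+\gamma}), \tag{30}$$

uniformly near $(a^*,0)$. Here $X_1$ is analytic, and $Q$ is the tail of the series in $t^{1/q}$. The mapping $X_0$ is, respectively, $(y,\nu)\mapsto(y,\nu+\tilde g(y))$, the identity, or zero. In particular, $U_t$ and $Z_t$ are bounded, $Z_a=P'+O(t)$, and $\|U_a\delta\|=O(\|P'\delta\|+t\|\delta\|)$ for all $\delta$.

*The linear system.* By (16), (19) and (29), system (14) at iteration $k+1$ reads

$$(F'+\sigma\zeta')d=(\sigma^2-t)(a-Z)+O(\varepsilon\sigma^2).$$

Since $U_a$ is nonsingular, we may substitute

$$d=(\sigma^2-t)U_t+U_a\delta. \tag{31}$$

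We have $F'-\tilde F'=O(t)$ by (19). So (26) gives $(F'+\sigma\zeta')U_t=a-Z+O(\sigma)$, and the system becomes

$$M\delta=O(\varepsilon\sigma^2),\qquad M=(F'+\sigma\zeta')U_a.$$

Again by (26), for every $\delta$,

$$M\delta=t\delta+(\sigma-t)P'\delta+O\big(\sigma t\|\delta\|+t\|P'\delta\|\big).$$

Because $\langle\delta,P'\delta\rangle\ge0$, $\sigma\to0$ and $t/\sigma\to0$, it follows for large $k$ that

$$\|M\delta\|\ge\tfrac12\big(t\|\delta\|+\sigma\|P'\delta\|\big).$$

Thus the Newton matrix is nonsingular, and the solution satisfies

$$\delta=O(\varepsilon\sigma^2/t),\qquad P'(a)\delta=O(\varepsilon\sigma),\qquad d=O(\varepsilon\sigma). \tag{32}$$

*A nearby center.* The fiber $\{a'\in A\mid P(a')=P(a)\}$ is convex, because $P=\Pi_S$. By the constant rank theorem, it is also a manifold whose tangent space at $a'$ is $\ker P'(a')$. A convex manifold is open in its affine hull. As the fiber is closed in $A$, it equals $A\cap(a+\ker P'(a))$. Along this fiber, $\ker P'$ is therefore constant, and so is $\operatorname{im}P'$ by symmetry.

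By constant rank, the pseudoinverse $(P')^\dagger$ is bounded near $a^*$. Let $\delta_0$ be the orthogonal projection of $\delta$ onto $\ker P'(a)$. By (32), $\delta-\delta_0=O(\varepsilon\sigma)$. Define

$$a'=a+\frac t{\sigma^2}\delta_0,\qquad\hat a=a'+P'(a')^\dagger P'(a)\delta.$$

Then $a'-a=O(\varepsilon)$ and $\hat a-a'=O(\varepsilon\sigma)$. The point $a'$ lies on the fiber through $a$. Hence $P(a')=P(a)$ and $\operatorname{im}P'(a')=\operatorname{im}P'(a)$, and Taylor's formula at $a'$ gives

$$P(\hat a)=P(a)+P'(a)\delta+O(\varepsilon^2\sigma^2). \tag{33}$$

*The new residual.* Let $X\in\{U,Z,W\}$, and put

$$T=X_0(P(a))+X_0'(P(a))P'(a)\delta+\sigma^2X_1(a)+tX_1'(a)\delta_0.$$

From (30), (32) and (33), we obtain

$$\begin{aligned}X(\hat a,\sigma^2)&=T+O(\varepsilon^2\sigma^2+\varepsilon\sigma^3+t^{1+\gamma}),\\X(a,t)+(\sigma^2-t)X_t(a,t)+X_a(a,t)\delta&=T+O(t\varepsilon\sigma+t^{1+\gamma}).\end{aligned}$$

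All these remainders are $O(\varepsilon^2\sigma^2)$ by (29). With $\hat u=U(\hat a,\sigma^2)$ and (31), the three choices of $X$ give

$$\begin{aligned}u+d&=\hat u+O(\varepsilon^2\sigma^2),\\\zeta(u)+\zeta'd&=\zeta(\hat u)+O(\varepsilon^2\sigma^2),\\\tilde F(u)+\tilde F'd&=\tilde F(\hat u)+O(\varepsilon^2\sigma^2).\end{aligned}$$

By the first relation and Lipschitz continuity, we may replace $\hat u$ by $u+d$ in the other two. So the linearization errors of $\zeta$ and $\tilde F$ along $d$ are $O(\varepsilon^2\sigma^2)$, and $\tilde F(u+d)=O(\sigma^2)$.

The linearization error of $F$ obeys the same bound, because (19) gives

$$(F-\tilde F)(u+d)=O(\sigma^4),\qquad(F-\tilde F)(u)=O(t^2),\qquad(F'-\tilde F')d=O(t\varepsilon\sigma).$$

Since $d$ solves the linearized equation, we conclude from (12) that

$$\Psi_{k+1}(u+d)=O(\varepsilon_k^2\sigma_{k+1}^2)=o(\varepsilon_{k+1}\sigma_{k+1}^2).$$

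Finally, (16) and (32) give $\zeta(u+d)-z^{k+1}=-\sigma_{k+1}(w^*+o(1))$, with $w^*\ne0$. Hence $u+d$ satisfies (10) for all large $k$. □

It remains to deal with the set $\Sigma_R$. Its measure is zero, but this is not enough, as the distribution of $z^*+w^*$ may be singular. We use instead that thin definable sets leave holes at every scale. The counting argument is the classical one behind Vitushkin's covering bounds; see [28].

**Lemma 1** *Let $\{E_s\}_{s>0}$ be a definable family of subsets of $\mathbb R^N$, each of dimension less than $N$. There is $\kappa>0$ such that, for every $s$ and every ball of radius $\varrho>0$, a uniformly distributed point of the ball has distance at least $\kappa\varrho$ from $E_s$ with probability at least $\kappa^N$.*

*Proof* Let $b$ bound the number of connected components of the intersection of any $E_s$ with any affine subspace. Place in the ball a cube of side $\varrho/\sqrt N$, divided into $j^N$ equal closed subcubes. After a small translation, no vertex of this grid lies in $E_s$.

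A subcube that meets $E_s$ has a face of least dimension meeting $E_s$, and this dimension is positive. The relative boundary of that face misses $E_s$. So its relative interior contains a whole component of the intersection of $E_s$ with the affine hull of the face.

The faces of positive dimension have at most $2^N(j+1)^{N-1}$ affine hulls, and each face belongs to at most $2^N$ subcubes. Thus at most $4^Nb(j+1)^{N-1}$ subcubes meet $E_s$. For some $j$ depending only on $N$ and $b$, one subcube misses $E_s$. It contains a ball of radius $2\kappa\varrho$, where $\kappa=1/(4j\sqrt N)$. The concentric ball of radius $\kappa\varrho$ gives the result. □

We now state and prove the main result.

**Theorem 2** *Let $f$ and $g$ have locally Lipschitz second derivatives, and let $h$ be proper, closed, convex and semialgebraic. Run Algorithm 1 from any $z^0$, with parameters satisfying (12). With probability one, if it generates an infinite sequence $\{z^k\}$ converging to a point $z^*$ at which (I) or (II) holds, then:*

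*(a) For all large $k$, the linear system (14) is nonsingular and $u^{k-1}+d$ is acceptable. That is, all but finitely many subproblems are solved by one linear system.*

*(b) The sequence $(z^k-z^*)/\sigma_k$ has a nonzero limit, so convergence is Q-superlinear. If $\pi$ is strongly semismooth and (13) is used, then the Q-order is two:*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|^\rho)\quad\text{for every }\rho<2.$$

*Proof* Part (b) follows from Proposition 3, since (13) gives $\sigma_{k+1}=o(\sigma_k^\rho)$ for every $\rho<2$.

For (a), cover the set of points satisfying (I) or (II) by countably many of the balls $\mathcal V$ from Proposition 1. Fix one such ball and an integer $R$. It suffices to show that the following event $\Omega$ has probability zero: $z^k\to z^*\in\mathcal V$, $\|z^*+w^*\|<R$, and infinitely many iterations are exceptional.

The restriction of $\Pi_S$ to any ball is definable. Therefore

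$$E_s=\{\Pi_S(a)+s(a-\Pi_S(a))\mid a\in\Sigma_R\},\qquad s>0,$$

is a definable family of sets of dimension less than $N$. Let $\kappa$ be given by Lemma 1, and put $\varrho_k=\varepsilon_k\sigma_{k+1}\|w^k\|$. Let $\mathcal E_k$ be the event that iteration $k$ is exceptional and

$$\operatorname{dist}(z^{k+1},E_{\sigma_{k+1}})\ge\kappa\varrho_k.$$

Condition on the history up to and including $u^k$. If iteration $k$ is exceptional, then $z^{k+1}$ is uniformly distributed in a ball of radius $\varrho_k$, by (16). The conditional probability of $\mathcal E_k$ is then at least $\kappa^N$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal E_k$ occur almost surely on $\Omega$.

On the other hand, on $\Omega$ we have $z^*+w^*\in\Sigma_R$ by Proposition 6. Then (23) shows that $z^*+\sigma_{k+1}w^*\in E_{\sigma_{k+1}}$ and

$$\operatorname{dist}(z^{k+1},E_{\sigma_{k+1}})=O(\varepsilon_{k+1}\sigma_{k+1})=o(\varrho_k).$$

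So only finitely many $\mathcal E_k$ occur on $\Omega$. Hence $\Omega$ has probability zero. □

Together with Proposition 2, this gives statements in which convergence is not assumed. Below, *locally* means that $\Delta$, $\sigma_0$ and $z^0$ are chosen as in Proposition 2(b).

**Corollary 1** *Let the parameters be given by (13). In each of the following cases, Algorithm 1 is well defined. With probability one, it either stops at a KKT point, or converges to one with Q-order two and solves exactly one linear system at all but finitely many iterations.*

*(a) Locally, for a nonlinear program satisfying SOSC at $\bar z$.*

*(b) Locally, for an equality-constrained program with a noncritical multiplier $\bar\mu$.*

*(c) Locally, for a nonlinear second-order cone or semidefinite program satisfying SOSC (with its curvature term) and (I) at $\bar z$.*

*(d) From any starting point, with $\Delta=+\infty$, for a convex problem with $\pi$ strongly semismooth that has KKT points and satisfies (I) or (II) at each of them. This includes every solvable linear or convex quadratic program.*

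*Proof* In (a) and (b), condition (I) holds by [17, Chapter 1]. In (a) and (c), SOSC implies that $\bar x$ is a local minimizer of $\bar L(\cdot,\bar\mu;\bar\sigma)$ for small $\bar\sigma$; see [12] and [20], respectively. In (a)–(c), $\pi$ is strongly semismooth [3,25]. The last assertion in (d) follows from [22]. Now apply Proposition 2 and Theorem 2. □

The accuracy delivered by the single step is the one sought in [13]. Write $\zeta^k=(y^k,\nu^k)$, and let $\hat\nu^k$ be the maximizer in (5) at $(y^k,\mu^k;\sigma_k)$. Strong concavity in (5) gives $\|\hat\nu^k-\nu^k\|\le\|\Psi_k(u^k)\|/\sigma_k=O(\varepsilon_k\sigma_k)$. By (4) and (23), $r(z^k)$ has the exact order of $\sigma_k$. In the setting of Theorem 2, we therefore have

$$\frac{\partial\bar L}{\partial x}(y^k,\mu^k;\sigma_k)=o(r(z^k)),\qquad z^{k+1}=(y^k,\hat\nu^k)+o(r(z^k)).$$

So $y^k$ also solves the subproblem without the proximal term to accuracy $o(r(z^k))$, and (15) differs from the classical update by a higher-order term.

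## 4 Concluding remarks

For the relaxed and randomly perturbed proximal method of multipliers, the cost of a subproblem almost surely drops to one linear system when the iterates converge to a point satisfying (I) or (II). Inequality and conic constraints, nonunique multipliers and failure of strict complementarity then add no further linear systems in the limit. Example 1 shows that the relaxation, although asymptotically negligible, cannot be dropped.

Some questions remain. We do not bound the number of exceptional iterations or the work spent on them, and the analysis assumes exact arithmetic. We do not know whether a deterministic rule can replace the random perturbation for every starting point. Finally, our parameters give Q-order two but not a Q-quadratic rate. That rate would require $\sigma_{k+1}=O(\sigma_k^2)$, which (12) excludes.

## References

1. Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming. arXiv:2601.08362
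2. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. Math. Oper. Res. **49**, 1678–1709 (2024)
3. Chen, X.D., Sun, D., Sun, J.: Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems. Comput. Optim. Appl. **25**, 39–56 (2003)
4. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear equality constraints and simple bounds. In: Numerical Analysis 1991, pp. 49–68. Longman, Harlow (1992)
5. Dan, H., Yamashita, N., Fukushima, M.: A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. Math. Oper. Res. **27**(4) (2002)
6. Deng, K.: A semismooth Newton method for the proximal point equation in composite convex optimization. arXiv:2612.44569
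7. Ding, C., Feng, F., Li, X.: Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551
8. Ding, C., Sun, D., Zhang, L.: Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. **27**, 67–90 (2017)
9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
11. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
12. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**, 384–407 (2012)
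13. Fernández, D., Solodov, M.: On the cost of solving augmented Lagrangian subproblems. Math. Program. **182**, 37–55 (2020)
14. Gould, N.I.M.: On the convergence of a sequential penalty function method for constrained minimization. SIAM J. Numer. Anal. **26**, 107–128 (1989)
15. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741
16. Hu, J., Tian, T., Pan, S., Wen, Z.: On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127
17. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
18. Lee, C., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
19. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080
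20. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Parabolic regularity in geometric variational analysis. Trans. Am. Math. Soc. **374**, 1711–1763 (2021)
21. Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. **32**, 555–560 (1984)
22. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
23. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
24. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
25. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
26. Wright, S.J.: An algorithm for degenerate nonlinear programming with rapid local convergence. SIAM J. Optim. **15**, 673–696 (2005)
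27. Yamashita, N., Fukushima, M.: The proximal point algorithm with genuine superlinear convergence for the monotone complementarity problem. SIAM J. Optim. **11**, 364–379 (2000)
28. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)
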